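\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tth}{\widetilde\theta}
\newcommand{\eps}{\varepsilon}
\newcommand{\regret}{\operatorname{Regret}}

\title{Finite Sample Analysis of the Stochastic Gradient Algorithm without Mixing: Necessary and Sufficient Conditions and Exact Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For smooth costs and arbitrarily dependent data, we show that the projected stochastic gradient algorithm with step size $c/n$ has mean square error $O(1/n)$ whenever the sample mean of the gradient has this error at each fixed parameter, provided $c$ exceeds the classical threshold. No mixing or Markov property is needed. A pathwise perturbed Lyapunov function gives a necessary and sufficient condition for every rate $n^{-\beta}$, $0<\beta<2$, and the exact constants in the error and the regret. We also give examples showing sharpness, and bound escape probabilities.
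\end{abstract}

\section{Introduction}

This paper concerns the error of the stochastic gradient algorithm after finitely many steps when the data are dependent. The difficulty is that the current estimate is correlated with the next observation. The usual remedy is to require the data to forget their past at a specified speed. In this way Yin and Krishnamurthy \cite{YK} obtain mean square error $O(1/n)$ and regret $O(\log n)$ with step size $1/n$. They assume bounded, stationary, uniformly mixing noise, with summable mixing rates for both the gradient and the Hessian. They also require the eigenvalues of the Hessian at the minimizer to exceed $1$.

The sample mean is itself a stochastic gradient algorithm, and its error depends only on covariances. We show that covariance conditions suffice for the nonlinear algorithm too, although its noise depends on the iterate. A data sequence gives the rate $1/n$ for all smooth problems if and only if it gives that rate for all bounded sample means, and the eigenvalue threshold is $1/2$. The same analysis covers long memory and unbounded noise, and it identifies the leading constant. Earlier work is discussed at the end of Section~\ref{sec:main}.

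Let $C(\theta)$ be the objective and $C(\theta,\xi)$ the sample cost. Let $G\subset\mathbb R^p$ be compact and convex, with diameter $R$, and let the minimizer $\theta^*$ lie in its interior $G^\circ$. The algorithm is
\begin{equation}\label{alg}
\theta_{n+1}=\Big[\theta_n-\frac cn\nabla C(\theta_n,\xi_n)\Big]_G,\qquad n=1,2,\dots,
\end{equation}
where $c>0$, $[\cdot]_G$ is the Euclidean projection, and $\theta_1$ is any random point of $G$. The errors of the sample means are
\[
s_n(\theta)=\frac1n\sum_{k=1}^n\big[\nabla C(\theta,\xi_k)-\nabla C(\theta)\big],\qquad s_n=s_n(\theta^*),\qquad s_0=0 .
\]

\section{Assumptions}

Fix $\beta\in(0,2)$. The case treated in \cite{YK} is $\beta=1$. Throughout, $K$ is a generic positive constant, and $O(n^{-\beta})$ means a bound $Kn^{-\beta}$ valid for every $n\ge1$. All functions of $\xi$ are measurable.

\begin{description}
\item[(H1)] $\nabla C$ is Lipschitz on $G$, $\nabla C(\theta^*)=0$, and $(\theta-\theta^*)'\nabla C(\theta)>0$ for all other $\theta\in G$. The Hessian $B=\nabla^2C(\theta^*)$ exists, and its smallest eigenvalue $\lambda$ satisfies $2c\lambda>\beta$.

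\item[(H2)] For each $\xi$, the map $\nabla C(\cdot,\xi)$ is bounded by $L(\xi)$ and is $L(\xi)$-Lipschitz on $G$. It has a derivative $A(\xi)$ at $\theta^*$.
\end{description}
To state the conditions on the noise, define
\[
\omega(r,\xi)=\sup_{\theta\in G,\ 0<\|\theta-\theta^*\|\le r}
\frac{\|\nabla C(\theta,\xi)-\nabla C(\theta^*,\xi)-A(\xi)(\theta-\theta^*)\|}{\|\theta-\theta^*\|}\le 2L(\xi),
\]
\[
\omega_n(r)=\frac1n\sum_{k=1}^n\omega(r,\xi_k),\qquad
\Lambda_n=\Big(\frac1n\sum_{k=1}^nL(\xi_k)^2\Big)^{1/2}.
\]
\begin{description}
\item[(H3)] There is a constant $\Lambda$ with $\E(\Lambda_n-\Lambda)_+^2=O(n^{-\beta})$. For each $\eps>0$ there is $r>0$ with $\PP(\omega_n(r)>\eps)=O(n^{-\beta})$.

\item[(H4)] For each fixed $\theta\in G$ and $\eps>0$, $\PP(\|s_n(\theta)\|>\eps)=O(n^{-\beta})$.
\end{description}
The constants may depend on $\theta$ and $\eps$. We say that (H3) and (H4) hold in the \emph{strong form} if the three quantities are also $o(n^{-\beta})$.

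\begin{rem}\label{rem:cond}
The following observations show the scope of the assumptions.
\begin{itemize}
\item[(a)] Call the sample costs \emph{uniformly smooth} if (H2) holds with constant $L$ and $\sup_\xi\omega(r,\xi)\to0$ as $r\to0$. This is so if $\xi$ ranges over a compact set and the sample gradient and Hessian are jointly continuous. For such costs (H3) holds in the strong form, whatever the noise.

\item[(b)] Suppose that $L$ is constant, the $\xi_k$ have a common law, and $\nabla C(\theta)=\E\nabla C(\theta,\xi_1)$. Write $\bar f_n=n^{-1}\sum_{k\le n}f(\xi_k)$. By dominated convergence, $\E\omega(r,\xi_1)\to0$ as $r\to0$. So (H3) and (H4) follow from
\begin{equation}\label{lln}
\PP\big(|\bar f_n-\E f(\xi_1)|>\eps\big)=O(n^{-\beta})\quad\text{for all bounded $f$ and all $\eps>0$},
\end{equation}
and the strong form follows if these probabilities are $o(n^{-\beta})$.

For uniformly mixing noise they decay exponentially, however slow the mixing. Indeed, choose $m$ with $|\E[f(\xi_{k+m})\mid\xi_1,\dots,\xi_k]-\E f(\xi_1)|\le\eps/2$ for all $k$, and apply Azuma's inequality to each residue class modulo $m$.

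For stationary strongly mixing noise with $\sum\alpha_k<\infty$ they are $o(1/n)$. Indeed, the centered partial sum of a bounded $f$ has fourth moment at most $K(n^2+n\sum_{k\le n}k^2\alpha_k)=o(n^3)$; see \cite[Chapter 2]{Rio}.

\item[(c)] A convex objective with positive definite $B$ satisfies the sign condition in (H1). The setting of \cite{YK} therefore satisfies our assumptions in the strong form, with $c=\beta=1$. Here we take $G$ to be convex and the sample Hessians to be bounded on $G$, two points that \cite{YK} does not state explicitly. The summable mixing rate assumed there makes $n\E s_ns_n'$ converge, so both parts of Theorem~\ref{thm:main} apply.

\item[(d)] For an unbounded example, take $C(\theta,\xi)=(y-x'\theta)^2/2$, where $\xi_k=(x_k,y_k)$ is a stationary Gaussian sequence with autocovariances $O(k^{-\nu})$ for some $\nu>0$. Then $\omega=0$, and we may take $L=K(1+\|\xi\|^2)$. Both $s_n(\theta)$ and $\Lambda_n^2-\E\Lambda_n^2$ are centered Gaussian polynomials of degree at most four whose variances decay polynomially. All $L^q$ norms of such polynomials are equivalent, so the strong form holds for every $\beta$.
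\end{itemize}
\end{rem}

\section{Main result}\label{sec:main}

Let $u_1,\dots,u_p$ be orthonormal eigenvectors of $B$, with eigenvalues $\lambda_1,\dots,\lambda_p$.

\begin{theorem}\label{thm:main}
Assume {\rm(H1)--(H4)}.
\begin{itemize}
\item[\rm(a)] The iterates \eqref{alg} satisfy
\[
\E\|\theta_n-\theta^*\|^2=O(n^{-\beta})\quad\text{if and only if}\quad \E\|s_n\|^2=O(n^{-\beta}).
\]
\item[\rm(b)] Suppose also that {\rm(H3)} and {\rm(H4)} hold in the strong form, that $\{\nabla C(\theta^*,\xi_k)\}$ is second order stationary, and that $n^\beta\E(u_i's_n)^2\to\sigma_i^2<\infty$ for each $i$. Put
\[
\Sigma_i=\frac{c^2\sigma_i^2}{2c\lambda_i-\beta}\cdot\frac{\Gamma(3-\beta)\,\Gamma(c\lambda_i)}{\Gamma(c\lambda_i+1-\beta)} .
\]
Then
\[
n^\beta\,\E\|\theta_n-\theta^*\|^2\to\sum_{i=1}^p\Sigma_i,\qquad
n^\beta\,\E[C(\theta_n)-C(\theta^*)]\to\frac12\sum_{i=1}^p\lambda_i\Sigma_i .
\]
\end{itemize}
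\end{theorem}

Part (a) does not assume stationarity. Its first consequence is that second moments at fixed parameters are enough.

\begin{corollary}\label{cor:var}
\begin{itemize}
\item[\rm(a)] Assume {\rm(H1)} and let the sample costs be uniformly smooth. If $\E\|s_n(\theta)\|^2=O(n^{-\beta})$ for each fixed $\theta\in G$, then $\E\|\theta_n-\theta^*\|^2=O(n^{-\beta})$.
\item[\rm(b)] Let the $\xi_k$ have a common law. Consider all problems that satisfy {\rm(H1)}, {\rm(H2)} with constant $L$, and $\nabla C(\theta)=\E\nabla C(\theta,\xi_1)$. The mean square error is $O(n^{-\beta})$ for all of them if and only if $\operatorname{Var}(\bar f_n)=O(n^{-\beta})$ for every bounded $f$.
\end{itemize}
\end{corollary}

\begin{proof}
Chebyshev's inequality, Remark~\ref{rem:cond}(a),(b) and Theorem~\ref{thm:main}(a) give (a) and the sufficiency in (b). For necessity, take $C(\theta,\xi)=(\theta-f(\xi))^2/(2c)$ on a large interval $G$. Then $c\lambda=1$ and $\theta_{n+1}=\bar f_n$.
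\end{proof}

In particular, pairwise independent data give the rate $1/n$. We turn to $\regret_n=\sum_{k=1}^n[C(\theta_k)-C(\theta^*)]$.

\begin{corollary}
Assume {\rm(H1)--(H4)} with $\beta=1$, and $\E\|s_n\|^2=O(1/n)$. Then $\E\regret_n\le K(1+\log n)$ for all $n\ge1$. Under the conditions of Theorem~\ref{thm:main}{\rm(b)},
\[
\frac{\E\regret_n}{\log n}\to\frac12\sum_{i=1}^p\frac{c^2\lambda_i\sigma_i^2}{2c\lambda_i-1}.
\]
\end{corollary}

\begin{proof}
Since $\nabla C$ is Lipschitz, $C(\theta)-C(\theta^*)\le K\|\theta-\theta^*\|^2$. Now sum the conclusions of Theorem~\ref{thm:main}.
\end{proof}

Mean square bounds with dependent noise have a long history; see \cite{BMP,KY}. The rate $1/n$ and the limiting covariance are known for $L$-mixing noise \cite{G92,G06} and for geometrically ergodic Markov noise under a drift condition \cite{BCDKM}. Recent finite sample results likewise assume a Markov or mixing structure \cite{ALM,FJL,SCA}. Without such a structure, the closest result is that of Chandak, Yadav, \"Ozg\"ur and Bambos \cite{CYOB}. They prove the rate $n^{-\beta}$, $\beta<1$, for a strongly monotone operator, a large enough gain, and additive noise with covariances $O(k^{-\beta})$. Their condition concerns the noise that actually enters the recursion. For \eqref{alg} this is $\nabla C(\theta_k,\xi_k)-\nabla C(\theta_k)$, whose covariances depend on the unknown trajectory. Both \cite{BCDKM} and \cite{CYOB} treat recursions without projection, which we do not.

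The principle that noise averages govern the iterates also underlies the pathwise rates in \cite{CWK,KS}, the moment rates for linear algorithms in \cite{K94}, and the analysis of example orderings in \cite{LMD}. To our knowledge, what is new here is the mean square bound for nonlinear, state dependent noise from covariances at fixed parameters, its converse, and the exact constant at this level of generality.

Our proof uses several familiar devices. Freezing the iterate on blocks comes from the ODE method \cite{KY}. Subtracting an averaged noise sequence is the device of \cite{CYOB}, and comparison with the linearized recursion appears in \cite{G06}. The perturbation \eqref{W} is a near-identity change of variables from averaging theory \cite{SK}.

\section{Proof of Theorem~\ref{thm:main}}

Write $\tth_n=\theta_n-\theta^*$, $g_k=\nabla C(\theta^*,\xi_k)$ and $\|X\|_2=(\E\|X\|^2)^{1/2}$. Enlarge $\Lambda$ so that it is at least $1$ and bounds the norm and the Lipschitz constant of $\nabla C$ on $G$. Put
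\[
\ell_k=L(\xi_k)+\Lambda,\qquad Y_k=(\Lambda_k-\Lambda)_+,\qquad H(i,n)=\sum_{j=i+1}^n\frac1j\ge\log\frac{n+1}{i+1},
\]
and fix $b\in(\beta,2c\lambda)$. For any sequence $x_k$ with running means $\bar x_k$,
\begin{equation}\label{abel}
\bar x_k-\bar x_{k-1}=\frac{x_k-\bar x_{k-1}}k,\qquad
\sum_{j=i+1}^n\frac{x_j}j=\bar x_n-\bar x_i+\sum_{j=i+1}^n\frac{\bar x_{j-1}}j .
\end{equation}

\paragraph{Good Times and Localization.}
The time after which the iterates stay near $\theta^*$ is treated as deterministic in \cite{YK}. In general it is random, and its tail contributes to the mean square error. We estimate this contribution first.

Given $\eps\in(0,1)$, choose $r\in(0,\eps]$ so small that the closed ball of radius $r$ about $\theta^*$ lies in $G^\circ$, that
\begin{equation}\label{lin}
\|\nabla C(\theta)-B(\theta-\theta^*)\|\le\eps\|\theta-\theta^*\|\quad\text{on this ball},
\end{equation}
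and that the second part of (H3) holds for $\eps/2$ and $r$. For $\delta\in(0,\eps r/2]$, call a time $k$ \emph{good} if
\[
\sup_{\theta\in G}\|s_k(\theta)\|\le\delta,\qquad \Lambda_k\le2\Lambda,\qquad \omega_k(r)\le\eps,
\]
and \emph{bad} otherwise. Let $T_n$ be the last bad time in $[1,n]$, with $T_n=1$ if there is none. The bound $\Lambda_k\le2\Lambda$ gives $\sum_{j\le k}\ell_j^2\le9\Lambda^2k$. Hence, if $i,\dots,k$ are all good, \eqref{abel} yields
\begin{equation}\label{ell}
\ell_k^2\le9\Lambda^2k,\qquad\sum_{j=i+1}^k\frac{\ell_j^2}j\le9\Lambda^2\big(1+H(i,k)\big).
\end{equation}

\begin{lemma}\label{lem:bad}
The probability that $[n,2n]$ contains a bad time is $O(n^{-\beta})$, and $\E(T_n/n)^b=O(n^{-\beta})$. Under the strong form both are $o(n^{-\beta})$.
\end{lemma}

\begin{proof}
Let $F\subset G$ be a finite $\delta/(9\Lambda)$-net, and put $\tau=(\delta/(9\Lambda))^2$. Let $J$ consist of the integers $n+i\lceil\tau n\rceil$ in $[n,2n]$, so that $|J|\le1+1/\tau$. By (H3), (H4) and a union bound, outside an event of the stated probability,
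\[
\Lambda_{2n}\le\sqrt2\Lambda,\qquad\omega_{2n}(r)\le\eps/2,\qquad\|s_j(\theta)\|\le\delta/3\quad(j\in J,\ \theta\in F).
\]
Suppose these bounds hold, and let $k\in[n,2n]$. Then $\Lambda_k\le2\Lambda$ and $\omega_k(r)\le\eps$. Choose $j\in J$ with $0\le k-j<\tau n$. For $\theta\in F$, the Cauchy--Schwarz inequality gives
\[
\|s_k(\theta)\|\le\|s_j(\theta)\|+\frac1k\sum_{i=j+1}^k\ell_i\le\frac\delta3+3\Lambda\sqrt\tau=\frac{2\delta}3 .
\]
Since $s_k(\cdot)$ is $3\Lambda$-Lipschitz, $k$ is good. The claim about $T_n$ follows from $b>\beta$ and
\[
\E T_n^b\le1+\sum_{j\ge0:\,2^j\le n}2^{(j+1)b}\,\PP\big([2^j,2^{j+1}]\text{ contains a bad time}\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:loc}
There are deterministic $\delta\in(0,\eps r/2]$ and an integer $\kappa_1\ge\max\{3,c\Lambda\}$ such that, on every path, $\|\tth_k\|\le r$ whenever $\kappa_1T_n\le k\le n$.
\end{lemma}

\begin{proof}
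Set $\phi(\theta)=(\theta-\theta^*)'\nabla C(\theta)$ and $\psi_j(\theta)=(\theta-\theta^*)'[\nabla C(\theta,\xi_j)-\nabla C(\theta)]$. The function $\psi_j$ is $(1+R)\ell_j$-Lipschitz. The projection is nonexpansive, so $\|\theta_{j+1}-\theta_j\|\le c\ell_j/j$ and
\begin{equation}\label{onestep}
\|\tth_{j+1}\|^2\le\|\tth_j\|^2-\frac{2c}j\big[\phi(\theta_j)+\psi_j(\theta_j)\big]+\frac{c^2\ell_j^2}{j^2}.
\end{equation}

Write $\delta=\tau^2$ with $\tau\le1/2$. Suppose that $1/\tau\le i<k$ and that $i,\dots,k$ are good. Split $\{i+1,\dots,k-1\}$ into consecutive blocks $I$ with $\sum_I1/j\le2\tau$, all but the last having $\sum_I1/j\ge\tau$. There are at most $1+H(i,k-1)/\tau$ blocks. Let $\vartheta$ be the first iterate in $I$. By \eqref{abel}, $|\sum_I\psi_j(\vartheta)/j|\le3R\delta$. Moreover,
\[
\sum_I\frac{|\psi_j(\theta_j)-\psi_j(\vartheta)|}j\le c(1+R)\Big(\sum_I\frac{\ell_j}j\Big)^2\le2\tau c(1+R)\sum_I\frac{\ell_j^2}j .
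\]
Sum \eqref{onestep}, using $1/j\le\tau$ in its last term, and apply \eqref{ell}. For a constant $K_0$ depending only on $c,\Lambda,R$, we get
\begin{equation}\label{drift}
\|\tth_k\|^2\le\|\tth_{i+1}\|^2-2c\sum_{j=i+1}^{k-1}\frac{\phi(\theta_j)}j+K_0\tau\big(1+H(i,k-1)\big).
\end{equation}

Let $\mu=\min\{\phi(\theta):\theta\in G,\ \|\theta-\theta^*\|\ge r/2\}>0$. Choose, in this order,
\begin{enumerate}
\item $\tau\le1/2$ with $\tau^2\le\eps r/2$ and $K_0\tau\le\min\{c\mu,r^2/2\}$;
\item an integer $m_0\ge1/\tau$ with $3c\Lambda/\sqrt{m_0}\le r/6$;
\item an integer $\kappa_1\ge\max\{3,c\Lambda\}$ with $c\mu\log(\kappa_1/(2m_0))\ge R^2$.
\end{enumerate}
Let $\kappa_1T_n\le k\le n$ and $m=m_0T_n$. The times $m,\dots,k$ are good. If some $i\in[m,k-1]$ has $\|\tth_i\|<r/2$, take the last one. Then $\|\tth_{i+1}\|\le2r/3$ by \eqref{ell}, and \eqref{drift} gives $\|\tth_k\|^2\le4r^2/9+r^2/2<r^2$. Otherwise \eqref{drift} with $i=m$ gives $\|\tth_k\|^2\le R^2-c\mu H(m,k-1)+r^2/2\le r^2/2$.
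\end{proof}

From now on $\delta$ and $\kappa_1$ are those of Lemma~\ref{lem:loc}.

\paragraph{The Linearized Recursion.}
Define $z_1=0$ and $z_{k+1}=z_k-(c/k)(Bz_k+g_k)$. By \eqref{abel}, the sequence $y_k=z_k+cs_{k-1}$ satisfies
\begin{equation}\label{y}
y_{k+1}=y_k-\frac ck(Bz_k+s_{k-1})=\Big(I-\frac{cB}k\Big)y_k+\frac ck(cB-I)s_{k-1}.
\end{equation}
Therefore
\begin{equation}\label{z}
z_n=-cs_{n-1}+c(cB-I)\sum_{k=2}^{n-1}\frac{\Phi_{k,n}}ks_{k-1},\qquad
\Phi_{k,n}=\prod_{j=k+1}^{n-1}\Big(I-\frac{cB}j\Big),
\end{equation}
where $\|\Phi_{k,n}\|\le K(k/n)^{c\lambda}$. Since $c\lambda>\beta/2$, Minkowski's inequality shows that
\begin{equation}\label{zrate}
\E\|s_n\|^2=O(n^{-\beta})\quad\Longrightarrow\quad\E\|z_n\|^2=O(n^{-\beta}).
\end{equation}

If $0<\|\tth_k\|\le r$, put
\[
M_k=A(\xi_k)+\big[\nabla C(\theta_k,\xi_k)-g_k-A(\xi_k)\tth_k\big]\tth_k'/\|\tth_k\|^2,
\]
and otherwise put $M_k=A(\xi_k)$. In all cases $\|M_k-A(\xi_k)\|\le\omega(r,\xi_k)$ and $\|M_k-B\|\le3\ell_k$. Let $U_k=k^{-1}\sum_{j\le k}(M_j-B)$.

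Let $k$ be good and let $u$ be a unit vector. By \eqref{lin} and $\omega_k(r)\le\eps$, the vector $[s_k(\theta^*+ru)-s_k]/r$ is within $2\eps$ of $k^{-1}\sum_{j\le k}(A(\xi_j)-B)u$. Its norm is at most $2\delta/r\le\eps$. Hence
\begin{equation}\label{U}
\|U_k\|\le4\eps\quad\text{at every good time }k .
\end{equation}

\paragraph{A Pathwise Perturbed Lyapunov Function.}
The perturbation in \cite{YK} is a series of conditional expectations of future noise, and it converges because the mixing rates are summable. Ours is built from the past average $U_{k-1}$, which always exists.

Let $d_k=\tth_k-z_k$, and let $\{v_k\}$ be any sequence of vectors. We will take $v$ to be zero in part (a) and a smoothed version of $z$ in part (b). Define
\begin{equation}\label{W}
w_k=d_k+cU_{k-1}(d_k+v_k),\qquad W_k=\|w_k\|^2,
\end{equation}
\[
\zeta_k=\|z_k-v_k\|+\eps\big(\|z_k\|+\|v_k\|+k\|v_{k+1}-v_k\|\big).
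\]
Put $\gamma=(2c\lambda-b)/(18\Lambda^2)$. There are $\eps_0>0$ and $K$, depending only on $c,\lambda,\Lambda,b$, such that the following two properties hold on every path when $\eps\le\eps_0$.

\begin{itemize}
\item \emph{Property 1.} For $\kappa_1T_n\le k\le n$,
\[
\|d_k\|\le2\|w_k\|+8c\zeta_k,\qquad W_k\le K(R^2+\eps^{-2}\zeta_k^2).
\]
Indeed, \eqref{U} gives $\|w_k-d_k\|\le4c\eps(\|d_k\|+\|v_k\|)$. Take $8c\eps_0\le1$ and use $\|d_k\|\le R+\|z_k\|$.

\item \emph{Property 2.} For $\kappa_1T_n\le k<n$,
\[
W_{k+1}\le\exp\Big(\frac{-b+\gamma(\ell_k^2-9\Lambda^2)}k+\frac{c^2\lambda^2}{k^2}\Big)W_k+\frac Kk\zeta_k^2 .
\]
\end{itemize}

We postpone the proof of Property 2 to the end of the section and deduce the theorem. By \eqref{ell}, for $\kappa_1T_n\le m\le n$ the product of the exponential factors over $m\le k<n$ is at most $K(m/n)^b$. Iterating Property 2 and using Property 1, we find
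\[
W_n\le K\Big(\frac mn\Big)^b(R^2+\eps^{-2}\zeta_m^2)+K\sum_{k<n}\Big(\frac kn\Big)^b\frac{\zeta_k^2}k .
\]
Let $\kappa=\kappa_1\lceil\exp(\eps^{-2})\rceil$ and suppose that $n\ge\kappa T_n$. Average the last inequality over $\kappa_1T_n\le m<\kappa T_n$ with weights proportional to $1/m$. The sum of $1/m$ over this range is at least $\eps^{-2}$, which cancels the factor $\eps^{-2}$. With Property 1 again, we obtain
\begin{equation}\label{path}
\|\tth_n-z_n\|^2\le K\Big[R^2\Big(\frac{\kappa T_n}n\Big)^b+\zeta_n^2+\sum_{k<n}\Big(\frac kn\Big)^b\frac{\zeta_k^2}k\Big]\qquad\text{if }n\ge\kappa T_n .
\end{equation}
Here $K$ does not depend on $\eps$ or on $v$.

\medskip\noindent\emph{Proof of sufficiency in {\rm(a)}.}
Take $\eps=\eps_0$ and $v=0$, so that $\zeta_k\le2\|z_k\|$. If $n<\kappa T_n$, then $\|\tth_n\|^2\le R^2(\kappa T_n/n)^b$ trivially. Thus, for all $n$ and on every path,
\begin{equation}\label{patha}
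\|\tth_n\|^2\le K\Big[R^2\Big(\frac{\kappa T_n}n\Big)^b+\|z_n\|^2+\sum_{k<n}\Big(\frac kn\Big)^b\frac{\|z_k\|^2}k\Big].
\end{equation}
Take expectations and use Lemma~\ref{lem:bad}, \eqref{zrate} and $b>\beta$. \qed

\medskip\noindent\emph{Proof of necessity in {\rm(a)}.}
Put $q_k=k(\tth_k-\tth_{k+1})-cg_k$ and $a_k=\|\tth_k\|+\|\tth_{k+1}\|\le2R$. If $\theta_{k+1}\in G^\circ$, the projection is inactive and $\|q_k\|\le c\ell_k\|\tth_k\|$. Otherwise $\|q_k\|\le2c\ell_k$ and $\|\tth_{k+1}\|\ge\operatorname{dist}(\theta^*,\partial G)$. In both cases $\|q_k\|\le K\ell_ka_k$. Since $\sum_{k\le n}k(\tth_k-\tth_{k+1})=\sum_{k\le n}\tth_k-n\tth_{n+1}$, it follows that
\[
c\|s_n\|\le\|\tth_{n+1}\|+\frac Kn\sum_{k\le n}\ell_ka_k .
\]
The Cauchy--Schwarz inequality gives
\[
\sum_{k=m}^{2m-1}\ell_ka_k\le\sqrt{2m}\,(2\Lambda+Y_{2m})\Big(\sum_{k=m}^{2m-1}a_k^2\Big)^{1/2}
\le K\Big(m\sum_{k=m}^{2m-1}a_k^2\Big)^{1/2}+KmY_{2m}.
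\]
By the assumed error bound and (H3), the right side has $L^2$ norm at most $Km^{1-\beta/2}$. Sum over the powers of two $m\le n$. As $\beta<2$, this gives $\|s_n\|_2\le Kn^{-\beta/2}$. \qed

\medskip\noindent\emph{Proof of {\rm(b)}.}
Put $h=1-\beta/2$. The constants $K$ in this proof do not depend on $\eps$.

\emph{Step 1: $\E\|\tth_n-z_n\|^2=o(n^{-\beta})$.}
By stationarity, a sum of $l$ consecutive $g_k$ has $L^2$ norm at most $Kl^h$. Also
\[
s_{m+l}-s_m=\frac1{m+l}\Big(\sum_{k=m+1}^{m+l}g_k-ls_m\Big).
\]
Together with \eqref{y} and \eqref{zrate}, this yields
\[
\|z_{m+l}-z_m\|_2\le K(l/m)^hm^{-\beta/2},\qquad m\ge2,\quad 0\le l\le m .
\]
Let $\eps\le\min\{\eps_0,1/4\}$ and $\tau=\sqrt\eps$. Let $v$ be the linear interpolation of $z$ along the grid $n_0=1$, $n_{i+1}=n_i+\lceil\tau n_i\rceil$. This sequence depends on the future, which is harmless because \eqref{path} is pathwise. For large $k$,
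\[
\|z_k-v_k\|_2\le K\tau^hk^{-\beta/2},\qquad\|v_k\|_2+k\|v_{k+1}-v_k\|_2\le K\tau^{-1}k^{-\beta/2}.
\]
Hence $\limsup_kk^\beta\E\zeta_k^2\le K\eps^h$. By \eqref{path} and Lemma~\ref{lem:bad},
\begin{equation}\label{goodpart}
\limsup_nn^\beta\,\E\big[\|\tth_n-z_n\|^2;\ n\ge\kappa T_n\big]\le K\eps^h .
\end{equation}

For the complementary event, insert $\|s_k\|\le\Lambda+Y_k$ into \eqref{z}. This gives
\[
\|\tth_n-z_n\|\le K+K\Big[Y_{n-1}+\sum_{k=2}^{n-1}\Big(\frac kn\Big)^{c\lambda}\frac{Y_{k-1}}k\Big].
\]
The bracket has second moment $o(n^{-\beta})$ by the strong form of (H3). Also $\PP(n<\kappa T_n)\le\kappa^b\E(T_n/n)^b=o(n^{-\beta})$. So the event $\{n<\kappa T_n\}$ contributes $o(n^{-\beta})$. Add this to \eqref{goodpart} and let $\eps\to0$.

\emph{Step 2: $n^\beta\E(u_i'z_n)^2\to\Sigma_i$.}
Put $a=c\lambda_i>\beta/2$. For $t\in(0,1]$ and $k=\lceil nt\rceil$, let
\[
X_n(t)=n^{\beta/2}u_i's_{k-1},\qquad P_n(t)=\mathbf 1_{\{k<n\}}\,\frac nk\prod_{j=k+1}^{n-1}\Big(1-\frac aj\Big).
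\]
Then \eqref{z} reads
\[
n^{\beta/2}u_i'z_n=-c\Big[X_n(1)-(a-1)\int_0^1P_n(t)X_n(t)\,dt\Big].
\]
For $t<1$ we have $P_n(t)\to t^{a-1}$. Also $|P_n(t)|\,\|X_n(t)\|_2\le Kt^{a-1-\beta/2}$, which is integrable. By stationarity, the sums $S_k=k\,u_i's_k$ satisfy $2\E S_jS_k=\E S_j^2+\E S_k^2-\E S_{|j-k|}^2$. Therefore
\[
\E X_n(t)X_n(u)\to\frac{\sigma_i^2Q(t,u)}{tu},\qquad Q(t,u)=\tfrac12\big(t^{2h}+u^{2h}-|t-u|^{2h}\big).
\]
Let $D=\int_0^1t^{a-2}Q(t,1)\,dt$. By homogeneity, $\int_0^1\!\int_0^1(tu)^{a-2}Q(t,u)\,dt\,du=2D/(2a-\beta)$. Dominated convergence now gives
\begin{equation}\label{limit}
n^\beta\E(u_i'z_n)^2\to c^2\sigma_i^2\Big[1-2(a-1)D\,\frac{a+1-\beta}{2a-\beta}\Big].
\end{equation}
Since $|Q(t,1)|\le Kt^h$ and $a-1+h>0$, integration by parts yields
\[
2(a-1)D=2-2h\int_0^1t^{a-1}\big[t^{2h-1}+(1-t)^{2h-1}\big]dt
=\frac{2a-\beta}{a+1-\beta}-\frac{\Gamma(3-\beta)\Gamma(a)}{\Gamma(a+2-\beta)} .
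\]
So the limit in \eqref{limit} equals $\Sigma_i$.

\emph{Step 3.}
Steps 1 and 2 give $n^\beta\E(u_i'\tth_n)^2\to\Sigma_i$, and the first limit follows. By \eqref{lin} and Lemma~\ref{lem:loc},
\[
\big|C(\theta_n)-C(\theta^*)-\tfrac12\tth_n'B\tth_n\big|\le\eps\|\tth_n\|^2+K\mathbf 1_{\{n<\kappa_1T_n\}}.
\]
Multiply by $n^\beta$, take expectations, let $n\to\infty$, and then let $\eps\to0$. This gives the second limit. \qed

\medskip\noindent\emph{Proof of Property 2.}
The times $k-1$ and $k$ are good, and Lemma~\ref{lem:loc} gives $\|\tth_k\|,\|\tth_{k+1}\|\le r$. The projection is therefore inactive, and $\nabla C(\theta_k,\xi_k)=g_k+M_k\tth_k$. Thus
\begin{equation}\label{d}
d_{k+1}-d_k=-\frac ck\big[Bd_k+(M_k-B)(d_k+z_k)\big].
\end{equation}
By \eqref{abel}, $U_k-U_{k-1}=(M_k-B-U_{k-1})/k$. In the increment of \eqref{W}, this cancels the term $(M_k-B)d_k$ of \eqref{d}. What remains is $w_{k+1}=(I-cB/k)w_k+\rho_k$, where
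\begin{align*}
\rho_k={}&\frac ck\big[(cB-I)U_{k-1}(d_k+v_k)-(M_k-B)(z_k-v_k)\big]\\
&+cU_k\big[(d_{k+1}-d_k)+(v_{k+1}-v_k)\big].
\end{align*}
Put $x_k=\eps\|w_k\|+\zeta_k$. From \eqref{U}, \eqref{d}, $\|M_k-B\|\le3\ell_k$ and Property 1, we get $\|\rho_k\|\le K\ell_kx_k/k$. Young's inequality and $\ell_k^2\le9\Lambda^2k$ then give
\[
2\|w_k\|\|\rho_k\|+\|\rho_k\|^2\le\frac{\gamma\ell_k^2}kW_k+\frac Kkx_k^2 .
\]
Since $k\ge c\Lambda$, we have $\|I-cB/k\|=1-c\lambda/k$. Hence, for $K_1$ depending only on $c,\Lambda,\gamma$,
\[
W_{k+1}\le\Big(1+\frac{-2c\lambda+\gamma\ell_k^2+K_1\eps^2}k+\frac{c^2\lambda^2}{k^2}\Big)W_k+\frac{K_1}k\zeta_k^2 .
\]
Choose $\eps_0$ so that also $K_1\eps_0^2\le9\Lambda^2\gamma$. Then $-2c\lambda+K_1\eps^2\le-b-9\Lambda^2\gamma$, and $1+x\le e^x$ completes the proof. \qed

\section{Sharpness of the Conditions}

The threshold $c\lambda>1/2$ for the rate $1/n$ is needed even for independent noise, as has been known since Chung \cite{Chung}. For example, take $C(\theta,\xi)=(\theta-\xi)^2/2$ on $[-1,1]$, independent symmetric signs $\xi_k$, $\theta_1=0$ and $c\le1/2$. Then $\E\theta_{n+1}^2=(1-c/n)^2\E\theta_n^2+c^2/n^2$, so $n\E\theta_n^2\to\infty$.

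Next we show that the rate in the law of large numbers \eqref{lln} cannot be weakened, even for problems in which $s_n$ vanishes identically.

\begin{prop}\label{prop:nec}
Let $\{\xi_k\}$ be stationary, $c,\lambda>0$, $G=[-1,1]$ and $\theta_1=1$. Suppose that $\E\theta_n^2=O(n^{-\beta})$ for every cost $C(\theta,\xi)=A(\xi)\theta^2/2$ with $A$ bounded and $\E A(\xi_1)=\lambda$. Then \eqref{lln} holds. The same is true with $o$ in place of $O$ in both places.
\end{prop}

\begin{proof}
Bounded functions are uniform limits of simple functions. So it suffices to bound $\PP(\bar f_n>\eps)$ when $f$ is a nonconstant centered indicator and $\eps<1$; complements give the lower deviations. Take $A=\lambda-Mf$, where $M\ge2\lambda/\eps$ is chosen so that neither value of $cA$ is an integer. Then $t_k=1-cA(\xi_k)/k$ never vanishes, and $\log|t_k|\ge-cA(\xi_k)/k-K/k^2$. From $|\theta_{k+1}|=\min\{1,|t_k\theta_k|\}$ we get
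\[
\log|\theta_{m+1}|=\min_{0\le i\le m}\sum_{k=i+1}^m\log|t_k| .
\]
Let $E_m=\{\bar f_k\ge\eps/2\text{ for }1\le k\le m\}$. On $E_m$, identity \eqref{abel} with $\bar f_0=1$ gives $\sum_{k=i+1}^mf(\xi_k)/k\ge-1+\eps H(i,m)/2$. So $\log|\theta_{m+1}|\ge-K$ on $E_m$, and $\PP(E_m)\le K\E\theta_{m+1}^2$.

To bound $\PP(E_m)$ from below we use the argument of Pliss \cite{Pliss}. Suppose that $\bar f_n>\eps$, and put $Z_k=k(\bar f_k-\eps/2)$. For each integer $t\in[0,\eps n/2]$, let $j_t$ be the last $j\in[0,n]$ with $Z_j\le t$. Then $j_t<n$. The increments of $Z$ are at most $1$, so $Z_{j_t}\in(t-1,t]$ and the $j_t$ are distinct. With $m=\lfloor\eps n/4\rfloor$, at least $\eps n/4$ of them are at most $n-m$. At each of these, the shifted sequence $\{\xi_{j_t+k}\}_{k\ge1}$ lies in $E_m$. Count such shifts and take expectations. By stationarity, $n\PP(E_m)\ge(\eps n/4)\PP(\bar f_n>\eps)$. Hence $\PP(\bar f_n>\eps)\le K\E\theta_{m+1}^2$.
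\end{proof}

Consequently, for a given stationary sequence, the conclusion of Theorem~\ref{thm:main}(a) holds for all the problems of Corollary~\ref{cor:var}(b) exactly when \eqref{lln} holds. The limits in Theorem~\ref{thm:main}(b) are valid for all those problems for which the $\sigma_i^2$ exist exactly when \eqref{lln} holds with $o(n^{-\beta})$.

The condition on $\omega$ cannot be dropped from Corollary~\ref{cor:var}(a) either.

\begin{prop}
There is a scalar problem with stationary noise that satisfies {\rm(H1)} with $\beta=1$ and {\rm(H2)} with constant $L$, such that $\sup_\theta\E s_n(\theta)^2\le2/n$ for all $n$, but $\E(\theta_n-\theta^*)^2\ge(\log n)/(Kn)$ for infinitely many $n$.
\end{prop}

\begin{proof}
Take $G=[-1,1]$, $C(\theta)=\theta^2/2$, $c=3/4$ and $\theta_1=1$. The noiseless iterates are $x_k=\prod_{i<k}(1-c/i)$. Put $r_j=x_{16^j}$ for $j\ge1$. Then $8^{-j}/K\le r_j\le8^{-j}$ and $r_{j+1}\le r_j/8$. For $2^{l-1}\le j<2^l$, let $N_j=512^{2^l}$ and $\pi_j=64^j/N_j\le8^{-j}$.

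Let the coordinates $\xi^j$ of the noise be independent stationary Markov chains on $\{-1,0,1\}$. The chain $\xi^j$ takes each of the values $\pm1$ with probability $\pi_j/2$, and at each step it is redrawn from this law with probability $1/N_j$. Almost surely, only finitely many coordinates are nonzero at each time, so we take such sequences as the noise space. Let $\chi$ be smooth and supported in $(1/2,2)$, with $0\le\chi\le1=\chi(1)$. Set
\[
\nabla C(\theta,\xi)=\theta-\sum_{j\ge1}\xi^jr_j\chi(\theta/r_j).
\]
The summands have disjoint supports. So (H2) holds with constant $L$, and $\E s_n(\theta)^2\le\sup_j2r_j^2\pi_jN_j/n\le2/n$.

Let $E_j$ be the event that $\xi^j_k=1$ for all $k\le N_j$, and that $\xi^i_k=0$ for all $i<j$ and $k\le16^{i+1}$. These events are disjoint. Since $16^{i+1}\le N_i$,
\[
\PP(E_j)\ge\frac{\pi_j}{2e}\Big(1-\sum_i2\pi_i\Big)\ge\frac{\pi_j}K .
\]
On $E_j$ the iterates equal $x_k$ until they enter $[r_j,2r_j)$, which happens at a time in $(16^{j-1},16^j]$. For large $j$, each later update map up to time $N_j$ is increasing on this interval, fixes $r_j$, and moves no point to the right. So $\theta_{N_j}\ge r_j$. For $n=512^{2^l}$ with $l$ large,
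\[
\E\theta_n^2\ge\sum_{2^{l-1}\le j<2^l}r_j^2\,\PP(E_j)\ge\frac{2^{l-1}}{Kn},
\]
and $2^{l-1}$ is a constant multiple of $\log n$.
\end{proof}

Finally we consider the dimension. In Corollary~\ref{cor:var}(a), suppose that $\beta=1$ and $\sup_\theta\E\|s_n(\theta)\|^2\le\sigma^2/n$. The dimension enters \eqref{patha} and Lemma~\ref{lem:bad} only through the size of the net, which can be taken to be at most $(1+18\Lambda R/\delta)^p$. Hence
\[
\E\|\theta_n-\theta^*\|^2\le K_*^{\,p}(1+\sigma^2)/n,
\]
where $K_*$ depends only on $c,\lambda,\Lambda,R$ and on the numbers $r,\mu$ belonging to $\eps_0$. Under covariance conditions alone, exponential growth in $p$ is unavoidable. The next example uses a packing of the sphere, in the spirit of Feldman's lower bound for empirical risk minimization \cite{Feldman}.

\begin{prop}
Let $p\ge16$, $G=\{\|\theta\|\le2\}$, $C(\theta)=\|\theta\|^2/2$, $c=1$ and $\theta_1=0$. There are stationary noise and sample costs, with derivatives of orders one to three bounded in operator norm by an absolute constant $K$, such that $\sup_\theta\E\|s_n(\theta)\|^2\le K/n$ for all $n$ and
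\[
\sup_nn\,\E\|\theta_n-\theta^*\|^2\ge\lfloor e^{p/16}\rfloor/e .
\]
\end{prop}

\begin{proof}
Let $N=\lfloor e^{p/16}\rfloor$. Hoeffding's inequality for random sign vectors, with a union bound, gives unit vectors $q_1,\dots,q_N$ with $|q_i'q_j|\le1/2$ for $i\ne j$. The open balls of radius $1/2$ about $0$ and the points $\pm q_i$ are disjoint. Let $\chi$ be smooth, equal to $1$ near $0$, and equal to $0$ on $[1/4,\infty)$. Put
\[
\varphi_i(\theta)=(q_i'\theta)\big[\chi(\|\theta-q_i\|^2)-\chi(\|\theta+q_i\|^2)\big].
\]
Let $\xi_k=(I_k,\eta_k)$. Here $I_k$ is uniform on $\{1,\dots,N\}$ and is redrawn with probability $1/N$ at each step. The $\eta_k$ are independent symmetric signs, independent of $\{I_k\}$. Define
\[
C(\theta,\xi)=\frac{\|\theta\|^2}2-\eta\,(q_I'\theta)\chi(\|\theta\|^2)-\frac N{N-1}\sum_{i=1}^N\Big(\mathbf 1_{\{I=i\}}-\frac1N\Big)\varphi_i(\theta).
\]
At each $\theta$ at most one $\varphi_i$ contributes. The lag $k$ covariance of $\mathbf 1_{\{I=i\}}$ lies between $0$ and $N^{-1}(1-1/N)^k$, and these bounds sum to $1$. This gives the bounds on the derivatives and on $s_n(\theta)$.

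The first step gives $\theta_2=\eta_1q_{I_1}$. The sample gradient vanishes at this point for as long as $I_k=I_1$. Hence $\PP(\|\theta_N\|=1)\ge(1-1/N)^{N-1}\ge1/e$.
\end{proof}

\section{Escape Times}

Exponential bounds on escape over a bounded interval of interpolated time are outlined in \cite{YK} for Gaussian noise, using the large deviations theory of \cite{KY}. Lemma~\ref{lem:loc} gives a bound over the whole future under our assumptions.

\begin{prop}
Assume {\rm(H1)--(H4)}. For each $r_0>0$,
\[
\PP\Big(\sup_{k\ge n}\|\theta_k-\theta^*\|>r_0\Big)=O(n^{-\beta}).
\]
In the setting of Remark~\ref{rem:cond}{\rm(b)}, with uniformly mixing noise of any rate, this probability is at most $Ke^{-n/K}$.
\end{prop}

\begin{proof}
Take $\eps<\min\{1,r_0\}$, so that $r<r_0$, and let $n\ge\kappa_1$. If $\|\tth_k\|>r$ for some $k\ge n$, then Lemma~\ref{lem:loc} gives $T_k>n/\kappa_1\ge1$. So there is a bad time after $n/\kappa_1$. Apply Lemma~\ref{lem:bad} to the dyadic intervals that cover these times, and sum. For uniformly mixing noise, every term in the union bound in the proof of Lemma~\ref{lem:bad} is exponentially small by Remark~\ref{rem:cond}(b).
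\end{proof}

\end{document}
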